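\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\Large An Elementary Proof of the Monotonicity\\ of the Copula Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A larger dependence parameter ought to mean that two variables carry more information about each other. Tenzer and Elidan showed that this is so for ordered copula families with a TP2 density, for ordered Archimedean families with a completely monotone generator, and for elliptical families. We give a short, self-contained proof of all cases of their theorem. A finite summation by parts settles the first class, the Cauchy--Schwarz inequality the second, and a reflection the third. Bernstein's theorem, mixture representations, the theory of the super-modular order and majorization are not used. Densities may vanish and entropies may be infinite.
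\end{abstract}

\section{Introduction}
The strength of the dependence between two random variables can be reported in several ways. A modeler who has fitted a copula will quote its parameter. An information theorist will quote the mutual information
\begin{equation}\label{eq:mi}
MI(X;Y)=\E\log\frac{f_{X,Y}(X,Y)}{f_X(X)f_Y(Y)},
\end{equation}
which is the negative entropy of the copula \citep{MaSun}. When the two numbers rank pairs of variables in the same way, the edges of a graphical model can be selected without computing any entropy.

\citet{Elidan} proved such a monotonicity for two families and conjectured it for others. \citet{TE13} obtained it for ordered families whose densities are totally positive of order two (TP2). The main result of \citet{TE16}, their Theorem~3.1, lists four sufficient conditions: (a) a TP2 density, (b) a completely monotone Archimedean generator, (c) the same with two parameters, and (d) ellipticity. The first three come with an ordering assumption.

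The existing proof draws on several outside theories. For (a), two densities $c_1,c_2$ are compared through
\begin{equation}\label{eq:old}
\int c_1\log c_1\ \le\ \int c_2\log c_1\ \le\ \int c_2\log c_2 .
\end{equation}
The first step tests the super-modular order on $\log c_1$, which may be unbounded and is real-valued only if $c_1>0$. To start from the pointwise order of the copulas, one also needs the equivalence of the two orders \citep{Tchen}. For (b) and (c), Bernstein's theorem makes the generator a Laplace transform, the copula is rewritten as a mixture, and a theorem on the total positivity of mixtures is quoted from \citet{Joe97}. Case (d) is quoted as well, from an entropy formula of \citet{Elidan} or, in \citet{TE13}, from the majorization theory of \citet{Joe87}.

The proof below needs only textbook integration theory and the Cauchy--Binet formula for $2\times2$ minors. We keep the idea of \eqref{eq:old}, which belongs to Tenzer and Elidan, but apply it to finite matrices. There its first step is an explicit identity and no question of integrability arises. In the Archimedean cases we represent neither the generator nor the copula as a mixture of exponentials. Three consecutive derivatives of the generator are, up to factorials, three consecutive moments of a higher derivative, and Cauchy--Schwarz finishes the argument. In the elliptical case, two log-densities differ by a constant plus a symmetric random variable. The saving thus lies in removing the theory that surrounds \eqref{eq:old}; the two inequalities themselves were already as short as could be wished. The devices we use are classical and are credited where they appear.

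Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:multi} comments on higher dimensions, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Copulas}
A bivariate copula $C$ is a distribution function on $[0,1]^2$ with uniform marginals. If it has a density $c$, we write
\[
I(C)=-H(C)=\int c\log c,\qquad 0\log0=0 .
\]
Since $t\log t\ge-1/e$, the negative part of the integrand is integrable, so $I(C)$ is well defined, possibly as $+\infty$. If $(X,Y)$ has a density and copula $C$, a change of variables identifies $I(C)$ with \eqref{eq:mi}.

We will use the standard fact that mutual information is the limit of its discretizations \citep[Chapter~8]{CT}. Put $J_i=(\frac{i-1}{n},\frac in)$. The \emph{$n$-th table} of $C$ is the $n\times n$ matrix $p$ with entries $p_{ij}=\int_{J_i\times J_j}c$. Sums without indices run over all entries.

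\begin{lemma}\label{lem:grid}
If $p$ is the $n$-th table of $C$, then $\sum p\log p+2\log n\to I(C)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
The expression equals $\int\bar c_n\log\bar c_n$, where $\bar c_n=n^2p_{ij}$ on $J_i\times J_j$. By Jensen's inequality on each cell, it is at most $I(C)$. By Lebesgue's differentiation theorem $\bar c_n\to c$ almost everywhere, so by Fatou's lemma its lower limit is at least $I(C)$.
\end{proof}

\subsection{TP2 Functions and the PQD Ordering}
\begin{definition}
A non-negative function or matrix $h$ is \emph{TP2} if
\begin{equation}\label{eq:tp2}
h(u,v)\,h(u',v')\ge h(u,v')\,h(u',v)\qquad\text{whenever }u<u',\ v<v'.
\end{equation}
It is \emph{RR2} if the opposite inequality always holds.
\end{definition}
\noindent A product of TP2 matrices is TP2: by the Cauchy--Binet formula, each of its $2\times2$ minors is a sum of products of $2\times2$ minors of the factors.

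We write $C_1\le C_2$ for the pointwise order, also called the positive quadrant dependence (PQD) order. The super-modular (SM) order requires $\int\Psi\,dC_1\le\int\Psi\,dC_2$ for all super-modular $\Psi$. It implies $C_1\le C_2$, because the indicator of $[0,u]\times[0,v]$ is super-modular. We do not need the converse.

\section{Monotonicity of the Mutual Information for Bivariate Copulas}\label{sec:main}
Only two members of a family are compared at a time, so we state the theorem for a pair of copulas. The Archimedean and elliptical classes are defined in Sections~\ref{sec:arch} and~\ref{sec:ell}.

\begin{theorem}[Tenzer and Elidan]\label{thm:main}
Let $C_1,C_2$ be bivariate copulas with densities $c_1,c_2$. Each of the following conditions implies $I(C_1)\le I(C_2)$.
\begin{enumerate}[(a)]
\item $C_1\le C_2$ and $c_1$ is TP2; or $C_1\ge C_2$ and $c_1$ is RR2.
\item $C_1\le C_2$ and $C_1$ is Archimedean, with a completely monotone generator $\psi$ such that $\psi(0)=1$.
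\item $C_1=C_{\theta_1,\delta}\le C_{\theta_2,\delta}=C_2$ in a two-parameter Archimedean family, with completely monotone generators $\eta_{\theta,\delta}$ such that $\eta_{\theta,\delta}(0)=1$.
\item $C_1,C_2$ belong to one elliptical family, with parameters $|\theta_1|\le|\theta_2|$.
\end{enumerate}
\end{theorem}

Theorem~3.1 of \citet{TE16} is the case $C_i=C_{\theta_i}$ with $0\le\theta_1\le\theta_2$ or $\theta_2\le\theta_1\le0$. Their assumption that the family increases (decreases) in the SM order gives $C_1\le C_2$ (respectively $C_1\ge C_2$). For negative parameters the direction is that from $\theta_1$ to $\theta_2$, away from zero, as in their Farlie--Gumbel--Morgenstern example. In (a) and (b) above, no structure is required of $C_2$.

\subsection{Proof for (a): Summation by Parts}
Replacing $(U,V)$ by $(U,1-V)$ turns $C$ into $u-C(u,1-v)$ and $c$ into $c(u,1-v)$. This preserves $I$, reverses the order, and exchanges RR2 with TP2. We may therefore assume that $C_1\le C_2$ and that $c_1$ is TP2.

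Let $p,q$ be the $n$-th tables of $C_1,C_2$. By Lemma~\ref{lem:grid}, it is enough to show that $\sum p\log p\le\sum q\log q$. Integrating \eqref{eq:tp2} over $(u,u',v,v')\in J_i\times J_{i'}\times J_j\times J_{j'}$ shows that $p$ is TP2. The numbers $\Delta_{ij}=(C_2-C_1)(\frac in,\frac jn)$ are non-negative, vanish when $i$ or $j$ is $0$ or $n$, and satisfy
\[
q_{ij}-p_{ij}=\Delta_{ij}-\Delta_{i-1,j}-\Delta_{i,j-1}+\Delta_{i-1,j-1}.
\]
Hence, for every TP2 matrix $w$ with positive entries,
\begin{equation}\label{eq:abel}
\sum(q-p)\log w=\sum_{i,j=1}^{n-1}\Delta_{ij}\log\frac{w_{ij}\,w_{i+1,j+1}}{w_{i+1,j}\,w_{i,j+1}}\ \ge\ 0 .
\end{equation}
Since $\log t\le t-1$, we also have $q\log w\le q\log q+w-q$ in each entry. Thus
\begin{equation}\label{eq:chain}
\sum p\log w\ \le\ \sum q\log w\ \le\ \sum q\log q+\sum w-1 .
\end{equation}
If $p$ has no zero entry, take $w=p$ and we are done.

Otherwise take the matrix product $w=Kp$, where $K_{ik}=\varepsilon^{(i-k)^2}$ and $0<\varepsilon<1$. The matrix $K$ is TP2, because the ratio of the two sides of \eqref{eq:tp2} is $\varepsilon^{-2(i'-i)(k'-k)}>1$. So $w$ is TP2, and it is positive because no column of $p$ is zero. As $w\ge p$, the left side of \eqref{eq:chain} is at least $\sum p\log p$. As $\varepsilon\to0$ we have $\sum w\to1$, and the claim follows. \qed

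\medskip
Identity \eqref{eq:abel} is the finite form of the integration by parts underlying \citet{Tchen}. Removing zeros with a Gaussian matrix is the device of the density theorem of \citet{Whitney}.

\subsection{Proof for (b) and (c): Archimedean Copulas}\label{sec:arch}
\begin{definition}
A \emph{generator} is a continuous, strictly convex function $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=0$; in particular $\psi>0$. Its Archimedean copula is given by $C(\psi(s),\psi(t))=\psi(s+t)$. The generator is \emph{completely monotone} if $a_k:=(-1)^k\psi^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge0$.
\end{definition}

That the density is TP2 when $\psi''$ is log-convex is a criterion of \citet{MS}. The log-convexity of completely monotone functions is also classical \citep{Fink,Merkle}, and is usually deduced from Bernstein's theorem. We get it from Taylor's formula at infinity, \eqref{eq:taylor} below. This is the elementary, smooth case of the representation of \citet{Williamson}, which \citet{MN} applied to copulas.

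\begin{lemma}\label{lem:cs}
If $\psi$ is a completely monotone generator, then $a_k>0$ and $(\log a_k)''\ge0$ for every $k\ge0$.
\end{lemma}
\begin{proof}
Each $a_k$ is non-increasing, since $a_k'=-a_{k+1}$. It tends to $0$ at infinity: this is assumed for $k=0$, and for $k\ge1$ a positive limit would make $a_{k-1}$ eventually negative. This gives the case $m=0$ of
\begin{equation}\label{eq:taylor}
m!\,a_k(x)=\int_0^\infty t^m\,a_{k+m+1}(x+t)\,dt .
\end{equation}
To pass from $m$ to $m+1$, substitute $a_{k+m+1}(x+t)=\int_t^\infty a_{k+m+2}(x+r)\,dr$ and exchange the two non-negative integrals. If $a_{m+1}(x)$ were $0$, then \eqref{eq:taylor} with $k=0$ would give $\psi(x)=0$. Hence all the $a_k$ are positive.

Fix $x>0$ and $m\ge1$. By \eqref{eq:taylor}, the moments of orders $m-1$, $m$ and $m+1$ of the function $t\mapsto a_{k+m+2}(x+t)$ on $(0,\infty)$ are
\[
(m-1)!\,a_{k+2}(x),\qquad m!\,a_{k+1}(x),\qquad (m+1)!\,a_k(x).
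\]
The Cauchy--Schwarz inequality gives $a_{k+1}^2\le\frac{m+1}{m}\,a_ka_{k+2}$. Letting $m\to\infty$, we obtain $(\log a_k)''=(a_ka_{k+2}-a_{k+1}^2)/a_k^2\ge0$.
\end{proof}

Now assume (b), and write $u=\psi(s)$, $v=\psi(t)$. By the chain rule,
\begin{equation}\label{eq:arch}
c_1(u,v)=\frac{a_2(s+t)}{a_1(s)\,a_1(t)},\qquad
\frac{\partial^2\log c_1}{\partial u\,\partial v}=\frac{(\log a_2)''(s+t)}{a_1(s)\,a_1(t)}\ \ge\ 0 .
\end{equation}
Integrating the inequality over $[u,u']\times[v,v']$ shows that $c_1$ is TP2, so (a) applies. Condition (c) is condition (b) with $\psi=\eta_{\theta_1,\delta}$. \qed

\subsection{Proof for (d): Elliptical Copulas}\label{sec:ell}
\begin{definition}
Let the law of $(X,Z)$ be invariant under rotations and reflections of the plane, with no atom at the origin. The associated \emph{elliptical family} consists of the copulas $C_\theta$ of $(X,\ \theta X+\sqrt{1-\theta^2}\,Z)$, for $|\theta|\le1$.
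\end{definition}
\noindent All the marginals here have the law of $R\cos\Phi$, where $R>0$ and $\Phi$ is an independent uniform angle, so they share one density $f$. Consequently, if $C_\theta$ has a density, then $|\theta|<1$ and $(X,Z)$ has a density $g$.

Put $\sigma_i=\sqrt{1-\theta_i^2}$ and $Y_i=\theta_iX+\sigma_iZ$. The density of $(X,Y_i)$, evaluated at $(X,Y_i)$, is $g(X,Z)/\sigma_i$. By \eqref{eq:mi},
\[
I(C_i)=\E L_i,\qquad L_i=\log\frac{g(X,Z)}{\sigma_i\,f(X)f(Y_i)} .
\]
The $L_i$ are finite almost surely, their negative parts are integrable, and
\begin{equation}\label{eq:diff}
L_2=L_1+\log\frac{\sigma_1}{\sigma_2}+D,\qquad D=\log f(Y_1)-\log f(Y_2).
\end{equation}
The reflection that exchanges the unit vectors $(\theta_1,\sigma_1)$ and $(\theta_2,\sigma_2)$ preserves the law of $(X,Z)$ and exchanges $Y_1$ with $Y_2$. Hence $D$ and $-D$ have the same law.

We may assume $I(C_2)<\infty$. Since $\sigma_1\ge\sigma_2$, we have $D^+\le L_2^++L_1^-$, which is integrable. By symmetry, $D$ is integrable with mean zero. Taking expectations in \eqref{eq:diff},
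\begin{equation}\label{eq:ell}
I(C_2)=I(C_1)+\log\frac{\sigma_1}{\sigma_2}\ \ge\ I(C_1).
\end{equation}
This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
Identity \eqref{eq:ell} is known from computations of joint and marginal entropies; see \citet{CV} for Student copulas and \citet{ACG} for elliptical laws. With the reflection, those entropies need not be computed, or even exist.

\section{Multivariate Copulas}\label{sec:multi}
Lemma~\ref{lem:cs} also shortens the multivariate extension in Section~4 of \citet{TE16}. With $u_i=\psi(s_i)$, the $d$-dimensional Archimedean density is
\[
c(u_1,\dots,u_d)=\frac{a_d(s_1+\dots+s_d)}{a_1(s_1)\cdots a_1(s_d)} .
\]
As in \eqref{eq:arch}, every mixed second derivative of $\log c$ is non-negative, so $\log c$ is super-modular. This replaces their Lemmas~4.2 and~4.3. The other ingredient of that extension is the SM comparison of \citet{WeiHu}, which we do not reprove and which plays no part in Theorem~\ref{thm:main}.

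\section{Examples}\label{sec:ex}
The first example shows why zeros must be allowed in (a). The second shows why (d) has its own argument.
\begin{itemize}
\item \textbf{Clayton copula with parameter $-1/2$:}
\[
C(u,v)=\max(\sqrt u+\sqrt v-1,\,0)^2,\qquad
c(u,v)=\frac{\mathbf 1\{\sqrt u+\sqrt v>1\}}{2\sqrt{uv}} .
\]
The indicator of an increasing set is RR2, and hence so is $c$. Although $\log c=-\infty$ on a set of positive area, condition (a) gives $I(C)\le I(C')$ for every absolutely continuous copula $C'\le C$.

\item \textbf{Uniform law on the unit disc:} for $0<|\theta|<1$, the pair $(X,\ \theta X+\sqrt{1-\theta^2}\,Z)$ is uniform inside an ellipse that passes through $(1,\theta)$, a point outside the disc. So $C_\theta$ gives positive mass to the set where $c_0=0$, and the first inequality of \eqref{eq:old} fails for the pair $C_0,C_\theta$. Still, \eqref{eq:ell} gives $I(C_\theta)=I(C_0)-\frac12\log(1-\theta^2)$.
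\end{itemize}

\section{Conclusion}\label{sec:concl}
All four cases of the theorem of Tenzer and Elidan follow from three elementary identities: the summation by parts \eqref{eq:abel}, Taylor's formula \eqref{eq:taylor}, and the decomposition \eqref{eq:diff}. In the first three cases, only the pointwise order and the structure of the less dependent copula are used. The argument does not reach the Plackett family, whose density is in general not TP2 and for which \citet{TE13,TE16} report monotonicity on numerical grounds.

\end{document}
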